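# RESTORATION OF BINARY IMAGES WITHOUT PRIOR INFORMATION: THE CRITICAL WINDOW SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A periodic binary image with $n$ pixels is observed in Bernoulli noise of known level. We ask when an estimator which knows nothing about the image can match, uniformly over all images, the risk of the best translation invariant filter with a given window of $k$ pixels. The filter may be designed with full knowledge of the clean image. We prove that this is asymptotically possible if and only if $(\log n-kC)/\sqrt k\to+\infty$, where $C$ is the Shannon capacity of the noise. The same criterion holds for finitely many gray levels if the noise matrix has positive entries and linearly independent rows. For $N\times N$ binary images with bounded isoperimetric ratio and square windows, risks are compared on the scale $1/N$, and the critical size is $C^{-1}\log N$. For fixed $\delta>0$ and $k\le(1-\delta)C^{-1}\log n$, the best filter is matched by an estimator computable in polynomial time.

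## 1. Introduction.

Götze and Zalesky (1996) distinguish restoration methods which rely on specific prior information from those which rely on generic regularity only. They report that averaging, thresholding and morphological procedures restore binary images about equally well. To explain this, they prove that a majority vote over a window of order $\log N$ pixels is minimax up to a logarithmic factor for $N\times N$ images with regular boundary. They also give an example in which specific information reduces the risk enormously.

A minimax bound does not say how much is lost on a given image by lacking such information. We study this question for local procedures. The competitor knows the clean image and chooses any rule which computes each pixel from a window of $k$ noisy pixels around it. Thus it has every moving average, rank filter and morphological operation with this window at its disposal. An estimator without prior information has to match its risk. The excess is called the regret.

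This is a compound decision problem in the sense of Robbins (1951). The closest earlier result is the discrete universal denoiser of Weissman *et al.* (2005), which counts the occurrences of each noisy context. For $n$ binary pixels its regret is $O((k2^k/n)^{1/2})$, which requires $k<\log_2n$. Viswanathan and Ordentlich (2009) showed that the order $n^{-1/2}$ is optimal for fixed $k$. Ordentlich *et al.* (2013) studied adaptation to $k$, and Ordentlich (2020) the choice between two arbitrary denoisers. The bound of Weissman *et al.* holds even against a filter chosen after the noise has been seen. For such a competitor $\log_2n$ is a natural limit, since larger noisy windows of a random image hardly ever repeat. Prior information, however, concerns the image and not the realization of the noise. For this comparison the critical window size has, to our knowledge, not been determined.

In Section 2 we introduce *dictionary estimators* and prove an oracle inequality for every image and every window (Theorem 2.3). Up to explicit remainders, the regret is at most the frequency with which a noisy window reveals from which place in the image it was taken.

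In Section 3 we show that the critical size is $C^{-1}\log n$, where $C$ is the capacity of the noise. Theorem 3.1 gives a necessary and sufficient condition for vanishing regret. Theorem 3.2 shows that for Bernoulli noise the transition has a Gaussian tail. For error probabilities $0.25$ and $0.4$ the critical size is about $5$ and $34$ times $\log_2n$. Thus the best filter can be matched far into the range where noisy contexts need not repeat at all. For images with regular boundary a regret $o(1)$ says nothing, and we determine the critical size for a regret $o(1/N)$ (Theorem 3.3). It exceeds the size which the majority vote needs to be nearly minimax.

In Section 4 we give a greedy estimator which runs in polynomial time and reaches the critical size to first order. Proofs are collected in Section 5.

The approximation step is a version of the soft covering argument of Wyner (1975) and Han and Verdú (1993). The unbiased loss estimate is the one underlying the universal denoisers cited above. The lower bounds adapt the threshold decoder of Shannon (1957) to overlapping codewords, and the Gaussian transition parallels Strassen (1962). Section 4 builds on Li and Barron (2000) and Barron and Cover (1991). A related role of capacity in learning Gaussian mixtures was found by Romanov *et al.* (2022). We assume throughout that the noise law is known. For the obstructions arising otherwise see Gemelos *et al.* (2006).

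## 2. Window filters and dictionary estimators

Let $\mathbf Q=(\mathbb Z/N\mathbb Z)^2$ be the set of pixels and let $n=N^2$. Apart from the statements on regular boundaries we use only that $\mathbf Q$ is an abelian group of order $n$. Hence the other results also hold for cyclic sequences and for arrays of any dimension.

An image is a map $f:\mathbf Q\to\mathcal X$, where $\mathcal X$ is a set of $q\ge2$ colors. We observe independent random variables $Y_z$, $z\in\mathbf Q$, with values in a finite set $\mathcal Y$ and with $\mathbf P\{Y_z=b\}=P(f_z,b)$. The matrix $P$ is fixed and known, and we always assume that

$$p_0=\min_{a,b}P(a,b)>0\qquad\text{and}\qquad\operatorname{rank}P=q.\tag{2.1}$$

*Bernoulli noise* is the case $\mathcal X=\mathcal Y=\{0,1\}$ and $P(0,1)=P(1,0)=p$, where $0<p<1/2$. Logarithms are natural, $n\ge\max\{3,q\}$, and $c,c_0,c_1$ denote positive constants depending on $P$ only. The value of $c$ may change from place to place.

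The risk of an estimator $\widetilde f=\widetilde f(Y)$ is

$$R(f,\widetilde f)=n^{-1}\sum_{z\in\mathbf Q}\mathbf P\{\widetilde f_z\ne f_z\}.$$

A *window* is a set $B\subset\mathbf Q$ of any shape with $0\in B$. Write $k=|B|$. The clean and noisy *patches* at $z$ are $f^z=(f_{z+u})_{u\in B}$ and $Y^z=(Y_{z+u})_{u\in B}$. The law of $Y^z$ is $W(f^z,\cdot)$, where

$$W(x,y)=\prod_{u\in B}P(x_u,y_u).$$

A *filter* is any map $\varphi:\mathcal Y^B\to\mathcal X$. It estimates $f_z$ by $\varphi(Y^z)$. The risk of the best filter for the image $f$ is

$$R_B(f)=\min_\varphi R(f,\varphi).$$

Let $D$ be the set of pixels $z$ whose patch $f^z$ is not constant, and let $m=|D|$.

**Definition 2.1.** For $L\ge1$ the *recognition rate* of $f$ through $B$ is

$$\rho_L=n^{-1}\sum_{z\in D}\mathbf P\Big\{L\,W(f^z,Y^z)>\sum_{v\in D}W(f^v,Y^z)\Big\}.$$

Suppose that an observer who knows $f$ is shown a noisy patch from a uniformly chosen place in $D$. The event above says that the true place has posterior probability greater than $1/L$.

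A *dictionary* consists of a window $B$, patches $x^1,\dots,x^s\in\mathcal X^B$ and weights $w_1,\dots,w_s\ge0$. Its filter assigns to $y$ the color $a$ maximizing

$$G_a(y)=\sum_{i:\ x^i_0=a}w_i\,W(x^i,y).\tag{2.2}$$

Here and below ties are broken in a fixed order.

By (2.1) there is a matrix $H$ such that $PH$ is the identity. Let $y^{(b)}$ denote $y$ with its central value $y_0$ replaced by $b$. We estimate the number of errors of a filter by

$$\widehat E(\varphi)=\sum_{z\in\mathbf Q}e_\varphi(Y^z),\qquad e_\varphi(y)=\sum_{a,b}H(y_0,a)\,P(a,b)\,\mathbf I\{\varphi(y^{(b)})\ne a\}.$$

Fix $0<\varepsilon\le1$. Consider a list of filters $\varphi$ with window sizes $k_\varphi$ and assigned lengths $\ell_\varphi$. To *select* from the list means to minimize

$$\widehat E(\varphi)+c_0\,\varepsilon^{-1}k_\varphi\ell_\varphi,\tag{2.3}$$

where $c_0$ is specified in the proof of Lemma 5.2.

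**Definition 2.2.** List the filters of all dictionaries with arbitrary window, $0\le s\le n$, and weights in $\{1,\dots,n\}$. Give them the lengths $4k(s+1)\log n$. The *dictionary estimator* $\widehat f$ applies to $Y$ the filter selected from this list.

Note that $\widehat f$ is not told with which window it will be compared.

**Theorem 2.3.** *Assume* (2.1). *For every image $f$, every window $B$ and every $L\ge1$ we have*

$$R(f,\widehat f)\le(1+\varepsilon)\big(R_B(f)+\rho_L\big)+c\,\frac mn\Big(\frac\lambda L\Big)^{1/3}+c\,\frac\lambda n,\qquad\lambda=\varepsilon^{-1}k^2\log n.\tag{2.4}$$

## 3. Capacity and the critical window size

From now on $n\to\infty$ and the window may depend on $n$. Unless stated otherwise we take $\varepsilon=(\log n)^{-2}$. The minimax regret on a class $\mathcal F$ of images is

$$\Delta(B,\mathcal F)=\inf_{\widetilde f}\max_{f\in\mathcal F}\big(R(f,\widetilde f)-R_B(f)\big).$$

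The infimum extends over all estimators, local or not. For the class of all images we write $\Delta(B)$. Let $C>0$ be the capacity of $P$, that is, the maximal mutual information between a random color and its noisy version.

**Theorem 3.1.** *Assume* (2.1). *For any sequence of windows, $\Delta(B)\to0$ if and only if*

$$\frac{\log n-kC}{\sqrt k}\to+\infty.\tag{3.1}$$

*Under* (3.1) *we have $R(f,\widehat f)\le R_B(f)+o(1)$ uniformly in $f$.*

For Bernoulli noise $C=\log2+p\log p+(1-p)\log(1-p)$. In this case put

$$V=p(1-p)\log^2\frac{1-p}p,\qquad t=\frac{\log n-kC}{\sqrt{kV}},$$

and let $\Phi$ be the standard normal distribution function.

**Theorem 3.2.** *For Bernoulli noise we have, uniformly in $B$,*

$$p\,\Phi(-t)-o(1)\le\Delta(B)\le\min\{p,\Phi(-t)\}+o(1).\tag{3.2}$$

*If $t\to\infty$ and $t=o(\sqrt{\log n})$, then $\Delta(B)=\exp\{-(1+o(1))\,t^2/2\}$.*

Thus the regret passes from $0$ to $p$, the risk of leaving the data unchanged, while $k$ varies on the scale $\sqrt{\log n}$. We do not determine the exact limit for finite $t$.

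We turn to images with regular boundary. Identify a binary image with its set $A$ of black pixels. Let $\eth A$ be the set of pixels whose $3\times3$ neighborhood contains both colors. Following Götze and Zalesky (1996), let $\mathcal F_\mu$ be the class of images with isoperimetric ratio $|\eth A|/\sqrt{|A|}<\mu$. Their lower bound for the minimax risk has order $1/N$, so regrets have to be measured on this scale.

**Theorem 3.3.** *Consider Bernoulli noise and square windows $B=\{-r,\dots,r\}^2$. Fix $\mu>8$ and $0<\delta<1$.*

(i) *If $k\le(1-\delta)C^{-1}\log N$, then $R(f,\widehat f)\le R_B(f)+o(1/N)$ uniformly in $f\in\mathcal F_\mu$.*

(ii) *If $k\ge(1+\delta)C^{-1}\log N$, then*

$$\Delta(B,\mathcal F_\mu)\ge\frac{p(\mu-8)-o(1)}{2N}.$$

**Remark 3.4.** A square window with a nonconstant patch meets $\eth A$. Hence $m\le\mu kN$ on $\mathcal F_\mu$. By Chernoff's inequality the risk of the majority vote is therefore at most $\mu k/N+e^{-kC'}$, where $C'=-\frac12\log(4p(1-p))$. This is $O(N^{-1}\log N)$ for the smallest square with $k\ge(\log N)/C'$. Moreover,

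$$C=\sum_{j\ge1}\frac{(1-2p)^{2j}}{2j(2j-1)}<\sum_{j\ge1}\frac{(1-2p)^{2j}}{2j}=C'.$$

So for every $p$ this window is covered by part (i).

The critical size does not change to first order if the filter may choose where to look, for instance by following an edge. A filter with window $B$ is *sequential of depth $l$* if it inspects $l$ distinct pixels of $B$ one after another. Each choice, as well as the output, depends only on the values seen so far. Let $R_{B,l}(f)$ be the least risk of such a filter.

**Proposition 3.5.** *Assume* (2.1) *and fix $0<\delta<1$. Let $l\le|B|=n^{o(1)}$ and $l\le(1-\delta)C^{-1}\log n$. Then there is an estimator $\widetilde f$ such that $R(f,\widetilde f)\le R_{B,l}(f)+o(1)$ uniformly in $f$.*

By Theorem 3.1 the constant $C^{-1}$ cannot be increased here.

## 4. Greedy dictionary estimators

Definition 2.2 involves an exhaustive search. For a given window $B$ we now build the dictionary one patch at a time. Let $\mathbf a$ denote the constant patch of color $a$.

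**Definition 4.1.** Take integers $n_a\ge0$, $a\in\mathcal X$, with $\sum n_a\le n$, and an integer $2\le M\le n$. Put $J=\lceil M\log n\rceil$ and

$$X_x=\sum_an_aW(\mathbf a,\cdot)+\Big(n-\sum_an_a\Big)W(x,\cdot),\qquad x\in\mathcal X^B.$$

Start with $G^0=X_x$ for a fixed patch $x$. For $j=1,\dots,J$ let

$$G^j=(1-M^{-1})\,G^{j-1}+M^{-1}X_{x^j},$$

where $x^j\in\mathcal X^B$ is chosen to maximize $\prod_zG^j(Y^z)$. This represents $G^J$ as a combination of functions $W(x,\cdot)$, and so defines a dictionary of total weight $n$. Give its filter the length $(q+1)\log(n+1)+Jk\log q$. The *greedy estimator* $\widehat g$ applies the filter selected by (2.3) from those obtained for all choices of $(n_a)$ and $M$.

The computation of $\widehat g$ takes at most $q^kn^c$ arithmetic operations.

**Theorem 4.2.** *Assume* (2.1). *For every image $f$, every $0<\varepsilon\le1$ and every $L\ge1$ we have, with $\lambda$ as in* (2.4),

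$$R(f,\widehat g)\le(1+3\varepsilon)R_B(f)+c\lambda\Big(\rho_L+\frac m{n\sqrt L}+\frac1n\Big).$$

**Corollary 4.3.** *Assume* (2.1), *fix $\delta>0$, and let $k\le(1-\delta)C^{-1}\log n$. Then $\widehat g$ is computable in time polynomial in $n$, with degree depending on $P$, and $R(f,\widehat g)\le R_B(f)+o(1)$ uniformly in $f$. Under the conditions of Theorem 3.3* (i) *we have $R(f,\widehat g)\le(1+o(1))R_B(f)+o(1/N)$ uniformly on $\mathcal F_\mu$.*

## 5. Proofs.

Overlapping windows are handled by the following inequality.

**Lemma 5.1** (Finner 1992). *Let $h_1,\dots,h_j$ be nonnegative functions of finitely many independent random variables. Suppose that each variable enters at most $k$ of the functions. Then*

$$\mathbf E\prod_ih_i\le\prod_i(\mathbf Eh_i^k)^{1/k}.$$

Applied to exponentials, the lemma shows that Bernstein's inequality holds for sums $\sum_z\eta_z(Y^z)$ with its exponent divided by $k$.

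For a fixed image and a nonrandom filter write $E(\varphi)=nR(f,\varphi)$.

**Lemma 5.2.** *Let $\mathcal C$ be a nonrandom finite list of filters with $\ell_\varphi\ge\log n$ and $\sum e^{-\ell_\varphi}\le1$. Let $\mathcal C(Y)$ be a nonempty sublist, which may depend on the data. If $\widetilde f$ applies the filter selected from $\mathcal C(Y)$, then*

$$nR(f,\widetilde f)\le\mathbf E\min_{\varphi\in\mathcal C(Y)}\big\{(1+\varepsilon)E(\varphi)+c\,\varepsilon^{-1}k_\varphi\ell_\varphi\big\}.$$

*Proof.* Fix $\varphi\in\mathcal C$. Let $\chi_z=\mathbf I\{\varphi(Y^z)\ne f_z\}$ and

$$\eta_z=e_\varphi(Y^z)-\sum_{a\ne f_z}H(Y_z,a).$$

We have $\mathbf EH(Y_z,a)=\mathbf I\{a=f_z\}$, and $(Y^z)^{(b)}$ is independent of $Y_z$. Hence $\mathbf E\eta_z=\mathbf E\chi_z$. Furthermore $|\eta_z|\le c$, and $\eta_z=0$ unless $\varphi((Y^z)^{(b)})\ne f_z$ for some $b$. This event has probability at most $\mathbf E\chi_z/p_0$. Therefore $\sum_z\mathbf E\eta_z^2\le cE(\varphi)$.

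By Bernstein's inequality and Lemma 5.1, each of the sums $\sum\eta_z$ and $\sum\chi_z$ deviates from $E(\varphi)$ by more than $x$ with probability at most

$$2\exp\big\{-x^2/\big(c_1k_\varphi(E(\varphi)+x)\big)\big\}.$$

Put $\alpha=\varepsilon/5$ and $\kappa_\varphi=4c_1k_\varphi\ell_\varphi/\alpha$. For $x=\alpha E(\varphi)+\kappa_\varphi$ the bound is at most $2e^{-2\ell_\varphi}$. So outside an event of probability $4/n$ both deviations are at most $\alpha E(\varphi)+\kappa_\varphi$, simultaneously for all $\varphi\in\mathcal C$.

Take $c_0=40c_1$, so that the penalty in (2.3) equals $2\kappa_\varphi$. The difference $\widehat E(\varphi)-\sum\eta_z$ does not depend on $\varphi$. Hence, outside the exceptional event, the selected filter $\psi$ satisfies

$$(1-\alpha)E(\psi)+\kappa_\psi\le(1+\alpha)E(\varphi)+3\kappa_\varphi,\qquad\varphi\in\mathcal C(Y).$$

It makes at most $(1+\alpha)E(\psi)+\kappa_\psi$ errors, which is at most $(1+\alpha)/(1-\alpha)$ times the right hand side. It remains to note that $(1+\alpha)^2/(1-\alpha)\le1+\varepsilon$, and that the exceptional event contributes at most $4$ expected errors. $\square$

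For a fixed image and window introduce

$$F_a(y)=\sum_{z:\ f_z=a}W(f^z,y),\qquad F=\sum_aF_a,\qquad S(y)=\sum_{z\in D}W(f^z,y).$$

Then $E(\varphi)=\sum_y\big(F(y)-F_{\varphi(y)}(y)\big)$. Thus the best filter $\varphi^*$ chooses the color maximizing $F_a(y)$. Write $E^*=E(\varphi^*)=nR_B(f)$.

Call $z\in D$ *heavy at $y$* if $W(f^z,y)>S(y)/L$. Let $S^*(y)$ be the contribution of the heavy pixels to $S(y)$. Then

$$\sum_yF(y)=n,\qquad\sum_yS(y)=m,\qquad\sum_yS^*(y)=n\rho_L.\tag{5.1}$$

*Proof of Theorem 2.3.* There are at most $n^k(q^kn)^s\le n^{2k(s+1)}$ dictionaries with given $k$ and $s$. Hence the list of Definition 2.2 satisfies the conditions of Lemma 5.2.

Fix $w\in\{1,\dots,n\}$ and form a random dictionary with window $B$. Include each constant patch occurring in $f$, weighted by the number of its occurrences. Let $\zeta_z$, $z\in D$, be independent indicators with mean $1/w$, and include $f^z$ with weight $w$ if $\zeta_z=1$. Then $\mathbf Es\le q+m/w$ and

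$$G_a(y)-F_a(y)=\sum_{z\in D:\ f_z=a}(w\zeta_z-1)\,W(f^z,y).\tag{5.2}$$

Let $\varphi$ be the filter of this dictionary. At a fixed $y$, which we omit from the notation, we have $G_\varphi\ge G_{\varphi^*}$ and thus

$$F_{\varphi^*}-F_\varphi\le(F_{\varphi^*}-G_{\varphi^*})+\sum_a(G_a-F_a)_+.$$

The first term on the right has mean zero. Split (5.2) into its heavy and its remaining terms. Since $\mathbf E(w\zeta_z-1)_+\le1$, the heavy terms contribute at most $S^*$ to the mean of the last sum. The variances of the remaining parts, summed over $a$, are at most $wS^2/L$. Consequently

$$\mathbf E(F_{\varphi^*}-F_\varphi)\le S^*+S\sqrt{qw/L}.$$

Sum over $y$ using (5.1), and bound the minimum in Lemma 5.2 by the mean over the random dictionary. We obtain

$$nR(f,\widehat f)\le(1+\varepsilon)\big(E^*+n\rho_L+m\sqrt{qw/L}\big)+c\lambda(1+m/w).$$

The choice $w=\min\{n,\lceil\lambda^{2/3}L^{1/3}\rceil\}$ gives (2.4). $\square$

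Let $\pi$ be a capacity achieving distribution on $\mathcal X$ and let $\nu=\pi P$. By Theorem 4.5.1 of Gallager (1968),

$$\sum_bP(a,b)\log\frac{P(a,b)}{\nu(b)}\le C\qquad\text{for all }a\in\mathcal X.\tag{5.3}$$

For patches write $\nu(y)=\prod_u\nu(y_u)$ and $\iota(x,y)=\log\big(W(x,y)/\nu(y)\big)$. Put

$$T(\gamma)=\max_x\sum_yW(x,y)\,\mathbf I\{\iota(x,y)>\gamma\}.$$

By (5.3) and Hoeffding's inequality,

$$T(\gamma)\le\exp\{-c(\gamma-kC)^2/k\},\qquad\gamma\ge kC.\tag{5.4}$$

**Lemma 5.3.** *For every $\gamma$ we have $n\rho_L\le mT(\gamma)+Le^\gamma$. In particular, if $k\le(1-\delta)C^{-1}\log\beta$ and $L=\beta^{\delta/4}$, then*

$$n\rho_L\le m\beta^{-c\delta^2}+\beta^{1-\delta/4}.\tag{5.5}$$

*Proof.* The pairs $(z,y)$ with $\iota(f^z,y)>\gamma$ contribute at most $mT(\gamma)$ to $\sum_yS^*(y)$. Any other pair contributes at most $e^\gamma\nu(y)$, and fewer than $L$ pixels are heavy at a given $y$. This proves the first bound. For (5.5) use (5.4) with $\gamma=(1-\delta/2)\log\beta$. $\square$

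Let $(a,b)$ be a random pair with law $\pi(a)P(a,b)$. Let $Z_j$ be a sum of $j$ independent copies of $\log(P(a,b)/\nu(b))$. Let $e_0$ be the least probability of error in guessing $a$ from $b$, and let $\psi_0$ be a rule attaining it.

**Lemma 5.4.** *We have $\Delta(B)\ge0$ and, for every $h>0$,*

$$\Delta(B)\ge e_0\,\mathbf P\{Z_{k-1}>\log n+h\}-e^{-h}-k^2n^{-1/2}.$$

*Proof.* Choose the colors $f_z$ independently with law $\pi$. The pairs $(f_z,Y_z)$ are then independent, so every estimator has mean risk at least $e_0$. The filter $\psi_0(y_0)$ attains this value. Hence $\Delta(B)\ge e_0-\mathbf ER_B(f)\ge0$.

Let $\iota'$ be defined like $\iota$ with the central pixel omitted. Say that $v\in\mathbf Q$ *matches* $y$ if $\iota'(f^v,y)>\log n+h$. Consider the filter, depending on $f$, which returns $f_v$ for the first matching $v$, and $\psi_0(y_0)$ if there is none. It can err at $z$ in two ways only.

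The first is that $z$ does not match $Y^z$ and $\psi_0(Y_z)\ne f_z$. By independence this has probability $e_0\,\mathbf P\{Z_{k-1}\le\log n+h\}$.

The second is that some $v\ne z$ matches $Y^z$. Each factor $P(f_{v+u},Y_{z+u})/\nu(Y_{z+u})$ of $\exp\iota'(f^v,Y^z)$ has mean one. If $v+B$ and $z+B$ are disjoint, the factors are independent, and $v$ matches with probability at most $e^{-h}/n$. For the at most $k^2$ other $v$, each pair $(f_x,Y_x)$ enters at most two factors. Lemma 5.1 then gives $\mathbf E\exp\{\iota'(f^v,Y^z)/2\}\le1$, so $v$ matches with probability at most $n^{-1/2}$.

Adding these probabilities bounds $\mathbf ER_B(f)$ as required. $\square$

*Proof of Theorem 3.1.* Suppose that $k\le2C^{-1}\log n$, so that $\lambda\le c\log^5n$. Apply Theorem 2.3 and Lemma 5.3 with $L=\log^6n$ and $\gamma=\log(n/L^2)$. This gives

$$\max_f\big(R(f,\widehat f)-R_B(f)\big)\le T(\log n-12\log\log n)+o(1).\tag{5.6}$$

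Under (3.1) we have $(\gamma-kC)/\sqrt k\to\infty$. This is clear when $kC\le\frac12\log n$, and otherwise $\log\log n=o(\sqrt k)$. So sufficiency follows from (5.4).

For necessity, note first that $\pi$ charges at least two colors, so $e_0>0$ by (2.1). The summands of $Z_j$ have mean $C$. Their variance is positive, since otherwise $P(a,\cdot)=e^C\nu$ for some $a$, which forces $C=0$.

If (3.1) fails, then along a subsequence $(\log n-kC)/\sqrt k$ is bounded above, and hence $k\ge c\log n$. The regret $\Delta(B)$ does not increase when $B$ is reduced, so we may assume that $k\le\log^2n$. Lemma 5.4 with $h=\log\log n$ and the central limit theorem now show that $\Delta(B)$ stays away from zero along this subsequence. $\square$

*Proof of Theorem 3.2.* Here $\pi$ and $\nu$ are uniform and $e_0=p$. The summands of $Z_j$ have variance $V$, and $T(\gamma)=\mathbf P\{Z_k>\gamma\}$. The estimator $\widetilde f=Y$ shows that $\Delta(B)\le p$.

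It suffices to prove (3.2) along sequences for which $t$ converges in $[-\infty,\infty]$. The limit $+\infty$ is covered by Theorem 3.1. For a finite limit we have $k\sim C^{-1}\log n$. Both bounds then follow from (5.6), Lemma 5.4 with $h=\log\log n$, and the central limit theorem. For the limit $-\infty$ reduce $B$ to at most $\log^2n$ pixels and use Lemma 5.4 in the same way.

Now let $t\to\infty$ and $t=o(\sqrt{\log n})$. Again $k\sim C^{-1}\log n$. If $\gamma=\log n+O(t^2+\log k)$, then $\gamma=kC+(1+o(1))\,t\sqrt{kV}$. Cramér's theorem on moderate deviations (Petrov 1975, Chapter VIII) yields

$$\mathbf P\{Z_j>\gamma\}=\exp\{-(1+o(1))\,t^2/2\},\qquad j=k-1,\ k.$$

The lower bound follows from Lemma 5.4 with $h=t^2$. For the upper bound use Theorem 2.3 and Lemma 5.3 with $\varepsilon=e^{-t^2}$, $L=\lambda e^{3t^2}$ and $\gamma=\log(n/L)-t^2$. They give $\Delta(B)\le2T(\gamma)+ce^{-t^2}$. $\square$

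*Proof of Theorem 3.3.* (i) Combine (2.4), the bound $m\le\mu kN$, and (5.5) with $\beta=N$. For some $\delta'>0$ we get

$$R(f,\widehat f)\le(1+\varepsilon)R_B(f)+O(N^{-1-\delta'}).\tag{5.7}$$

The majority vote of Remark 3.4 is the filter of the dictionary consisting of the two constant patches with weight one. Hence Lemma 5.2 also gives $R(f,\widehat f)=O(N^{-1}\log N)$. We may assume that $R_B(f)\le R(f,\widehat f)$. Then $\varepsilon R_B(f)=o(1/N)$, and (5.7) proves the claim.

(ii) We may replace $B$ by the smallest square with $k\ge(1+\delta)C^{-1}\log N$. Let $K(a,b)$ denote the relative entropy of the Bernoulli law with mean $a$ with respect to that with mean $b$. By Remark 3.4 we have $K(1/2,p)=C'>C=K(p,1/2)$. So we can fix $0<\eta<1/2-p$ such that

$$K(1/2-\eta,p)\ge C,\qquad(1+\delta)\,K(p+\eta,1/2)\ge(1+\delta/2)\,C.\tag{5.8}$$

Take squares $A_0$ and $A_1$ at distance at least $N/8$, with sides $s_0=\lfloor N/2\rfloor$ and $s_1=\lfloor\sqrt{(\mu-8)s_0}\rfloor-3$. Color $A_0$ black, color $A_1$ by independent fair coins, and leave the rest white. The resulting image lies in $\mathcal F_\mu$, because

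$$|\eth A|\le8s_0+(s_1+2)^2<\mu s_0\le\mu\sqrt{|A|}.$$

Every estimator makes on average at least $ps_1^2=(1+o(1))\,p(\mu-8)N/2$ errors. It remains to find a filter, depending on the image, with $o(N)$ errors on average.

List the at most $4k$ different patches of the image $A_0$, and all patches $f^v$ with $v+B\subset A_1$. If the proportion of black pixels in $y$ differs from $1/2$ by more than $\eta$, the filter returns the majority color. Otherwise it returns the central color of the listed patch nearest to $y$ in Hamming distance.

We may ignore the $O(r\sqrt N)$ pixels whose window contains a corner of $A_0$ or meets both $A_1$ and its complement. If a window avoids $A_1$ and its patch is constant, then by (5.8) the error probability is at most $e^{-kC}\le N^{-1-\delta}$. These pixels contribute $o(N)$ errors.

There remain $O(rN)$ pixels $z$, whose window lies in $A_1$ or is cut by one side of $A_0$. Their patches are on the list. By Hoeffding's inequality, the majority rule is applied and errs with probability at most $2e^{-2\eta^2k}$. Likewise $f^z$ is within distance $(p+\eta)k$ of $Y^z$, except with probability $e^{-2\eta^2k}$. Consider another entry $x$ of the list.

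Suppose that $x$ or $f^z$ comes from $A_1$. Then the difference of $x$ and $Y^z$ modulo $2$ is uniformly distributed. This is also true when $x=f^v$ overlaps $f^z$: if $u\in B$ is ordered by its scalar product with $v-z$, each coin $f_{v+u}$ is new when it appears. By (5.8), $x$ is within distance $(p+\eta)k$ of $Y^z$ with probability at most $N^{-1-\delta/2}$. There are $O(N)$ such entries.

Suppose that both come from $A_0$ and have different central colors. The patch $f^z$ has its central color on a closed half of the window, and $x$ has its central color on a closed quadrant. So they differ in more than $r$ places. Therefore $x$ is at least as close to $Y^z$ as $f^z$ with probability at most $e^{-C'r}$.

Altogether the error probability at $z$ is at most

$$3e^{-2\eta^2k}+O(N^{-\delta/2})+4ke^{-C'r}=o(1/r),$$

which completes the proof. $\square$

*Proof of Proposition 3.5.* Call $\omega=(I,y,a)$ a *record* if $I\subset B$, $|I|=l$, $y\in\mathcal Y^I$ and $a\in\mathcal X$. Each leaf of the decision tree of a sequential filter gives a record, consisting of the inspected pixels, their values and the output. Summed over the leaves, both $\nu(y)$ and $W(x_I,y)$ add up to one, for every patch $x$. Put $\gamma=(1-\delta/2)\log n$ and

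$$u_\omega(x)=W(x_I,y)\,\mathbf I\{x_0=a,\ W(x_I,y)\le e^\gamma\nu(y)\}.$$

Let $\bar u_\omega=n^{-1}\sum_zu_\omega(f^z)$, and let $U(\varphi)$ be the sum of $\bar u_\omega$ over the leaves of $\varphi$.

Along the inspected pixels, $\iota$ has bounded increments whose conditional means are at most $C$, by (5.3). Azuma's inequality therefore gives $U(\varphi)=1-R(f,\varphi)+o(1)$, uniformly in $f$ and $\varphi$.

Draw $s=\lceil n^{1-\delta/4}\rceil$ patches of $f$ at independent uniform places. Let $\widetilde u_\omega$ and $\widetilde U$ be the corresponding sample quantities. There are at most $\exp\{c\log^2n\}$ records. By Bernstein's inequality there exists a sample such that, for all records,

$$|\widetilde u_\omega-\bar u_\omega|\le\sqrt{\beta\,\nu(y)\,\bar u_\omega}+\beta\,\nu(y),\qquad\beta=c\,e^\gamma s^{-1}\log^2n\to0.$$

Summing over the leaves and using the Cauchy–Schwarz inequality, we get $|\widetilde U(\varphi)-U(\varphi)|\le\sqrt\beta+\beta$ for every $\varphi$ of depth $l$. Hence the maximizer of $\widetilde U$ has risk at most $R_{B,l}(f)+o(1)$.

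This maximizer is determined by the $s$ sampled patches. It therefore belongs to a list of at most $q^{ks}$ filters which does not depend on $f$, where $k=|B|$. Apply Lemma 5.2 to this list with $\ell=ks\log q+\log n$, and note that $\varepsilon^{-1}k\ell=o(n)$. $\square$

*Proof of Theorem 4.2.* Consider the run in which $n_a$ is the true number of constant patches of color $a$ and $M=\max\{2,\lceil m/\sqrt L\rceil\}$. If $m=0$, this run produces $\varphi^*$, and Lemma 5.2 gives the claim. Let $m>0$. For a dictionary of total weight $n$ write $G=\sum_aG_a$ and

$$\Lambda(G)=\sum_z\log\frac{F(Y^z)}{G(Y^z)},\qquad d^2(G)=\sum_y\Big(\sqrt{F(y)}-\sqrt{G(y)}\Big)^2.$$

Both $F$ and $G$ take values in $[np_0^k,n]$, so $|\log(F/G)|\le ck$.

We first bound $\Lambda(G^J)$ by comparing the greedy step with a random step. Fix $y$, let $v$ be uniform on $D$, and let $\mathbf E_v$ denote the mean over $v$. Put

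$$\sigma=\frac{F(y)}{G^{j-1}(y)},\qquad\xi=\frac{X_{f^v}(y)}{F(y)},\qquad\theta=\frac{\xi-1}M,\qquad\tau(y)=\mathbf E_v\frac{\theta^2}{1+\theta}.$$

Since $\mathbf E_v\theta=0$, we have $\mathbf E_v\log(1+\theta)\ge\mathbf E_v\big(\theta/(1+\theta)\big)=-\tau$. The step with $x^j=f^v$ multiplies $G^{j-1}(y)$ by $1-M^{-1}+M^{-1}\sigma\xi$. The logarithm of this factor is convex in $\log\sigma$, and its tangent at $\sigma=1$ is

$$\log(1+\theta)+\Big(\frac1M+\Big(1-\frac1M\Big)\frac\theta{1+\theta}\Big)\log\sigma.$$

Hence the mean of this logarithm is at least $M^{-1}\log\sigma-ck\tau(y)$. Sum over $y=Y^z$, $z\in\mathbf Q$. The greedy step does at least as well as the mean, so

$$\Lambda(G^j)\le(1-M^{-1})\Lambda(G^{j-1})+ck\sum_z\tau(Y^z).$$

As $\Lambda(G^0)\le ckn$ and $J\ge M\log n$, it follows that

$$\mathbf E\Lambda(G^J)\le ck\Big(1+M\sum_yF(y)\tau(y)\Big).\tag{5.9}$$

To estimate $\tau$, write $\theta=\omega-\mathbf E_v\omega$, where $\omega=mW(f^v,y)/(MF(y))$ and $\mathbf E_v\omega\le1/2$. If $\theta\ge0$, then $\theta^2/(1+\theta)\le\omega^2/(1+\omega)$. If $\theta<0$, the Cauchy–Schwarz inequality gives

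$$\frac{\theta^2}{1+\theta}\le2(\mathbf E_v\omega)^2\le3\,\mathbf E_v\frac{\omega^2}{1+\omega}.$$

Thus $\tau\le4\,\mathbf E_v\min\{\omega,\omega^2\}$. Unless $v$ is heavy at $y$, we have $\omega\le m/(ML)$. Therefore $MF\tau\le4\big(S^*+mS/(ML)\big)$. By (5.1) and (5.9),

$$\mathbf E\Lambda(G^J)\le ck\big(1+n\rho_L+m/\sqrt L\big).\tag{5.10}$$

Next we bound $d^2(G^J)$. For nonrandom $G$, Lemma 5.1 and the inequality $x\le e^{x-1}$ give

$$\mathbf E\,e^{-\Lambda(G)/(2k)}\le\prod_z\Big(\mathbf E\sqrt{G(Y^z)/F(Y^z)}\Big)^{1/k}\le e^{-d^2(G)/(2k)}.$$

The run has at most $q^{kJ}$ possible outcomes. Summing over them we obtain

$$\mathbf E\exp\big\{\big(d^2(G^J)-\Lambda(G^J)\big)/(2k)\big\}\le q^{kJ}.$$

Jensen's inequality and (5.10) now yield

$$\mathbf E\,d^2(G^J)\le ck^2\log n\,\big(1+n\rho_L+m/\sqrt L\big).\tag{5.11}$$

Finally we pass from $d=d(G)$ to the risk of the filter $\varphi$ of $G$. Since $PH$ is the identity,

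$$F_a(y)-G_a(y)=P(a,y_0)\sum_bH(b,a)\,(F-G)(y^{(b)}).$$

Let $\Gamma=\{y:\varphi(y)\ne\varphi^*(y)\}$. As $G_\varphi\ge G_{\varphi^*}$, we get

$$E(\varphi)-E^*\le c\sum_{y\in\Gamma}\sum_b|F-G|(y^{(b)}).$$

We have $|F-G|\le(\sqrt F-\sqrt G)^2+2\sqrt F\,|\sqrt F-\sqrt G|$ and $F(y^{(b)})\le F(y)/p_0$. Also $\sum_{y\in\Gamma}F(y)\le E(\varphi)+E^*$, because on $\Gamma$ at least one of the two filters errs. By the Cauchy–Schwarz inequality,

$$E(\varphi)-E^*\le cd^2+cd\sqrt{E(\varphi)+E^*}\le\frac\varepsilon3\big(E(\varphi)+E^*\big)+\frac{cd^2}\varepsilon.$$

Hence $E(\varphi)\le(1+\varepsilon)E^*+c\,\varepsilon^{-1}d^2$.

Apply Lemma 5.2, taking for $\mathcal C$ all possible outcomes of all runs. The lengths in Definition 4.1 satisfy its conditions, and for our run $k\ell\le ck^2M\log n$. Together with (5.11) and $(1+\varepsilon)^2\le1+3\varepsilon$ this proves the Theorem. $\square$

*Proof of Corollary 4.3.* In both cases $q^k\le n^c$ and $\lambda\le c\log^5n$. Insert (5.5) into Theorem 4.2. For all images take $\beta=n$ and use $m\le n$. For $\mathcal F_\mu$ take $\beta=N$ and use $m\le\mu kN$. $\square$
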